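\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}

\title{Fourier Integral Operators at the Cost of One Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of applying a Fourier integral operator (FIO) with kernel $a(x,\xi)e^{2\pi i\Phi(x,\xi)}$ on a Cartesian grid of $N^d$ points, to accuracy $\eps$. For $d=2$, Cand\`es, Demanet and Ying obtained $O(N^{2.5}\log N)$ operations from a bound on separation ranks in angular wedges. Butterfly algorithms later lowered the count to $N^2\log N$ times a power of $\log(1/\eps)$.

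We show that in every dimension an FIO costs one FFT, with the same leading constant, plus an additive overhead. The overhead is $O(N^d\log\log N)$ for smooth operators and $\eps=N^{-p}$. For analytic or Gevrey operators it is $O(N^d\log^\delta(N/\eps))$ for every $\delta>0$, down to $\eps=\exp(-N^c)$ with $c>0$ depending on $\delta$. The Fourier transform enters as a black box, so recent $o(n\log n)$ algorithms for it carry over to FIOs. We also determine the exact worst-case order of the separation rank in a wedge for analytic phases.
\end{abstract}

\section{Introduction}

The subject of this paper is the number of arithmetic operations needed to apply a Fourier integral operator
\[
(Lf)(x)=\int_{\R^d}a(x,\xi)e^{2\pi i\Phi(x,\xi)}\hat f(\xi)\,\mathrm{d}\xi .
\]
The phase $\Phi$ is real and homogeneous of degree one in $\xi$, and the amplitude $a$ is a symbol of order zero. Short-time wave propagators and many imaging operators are sums of such integrals. The simplest example, $\Phi=x\cdot\xi$ with $a=1$, is the inverse Fourier transform. We prove that, to leading order, the operation count of the FFT suffices for every other example as well.

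\subsection{Discretization}

We use the discretization of Cand\`es, Demanet and Ying \cite{CDY07}, in any fixed dimension $d\ge1$. Write $\ee(t)=e^{2\pi it}$, and let $|\cdot|$ denote the maximum norm of a vector or the order of a multi-index. For even $N\ge4$, put
\[
X=N^{-1}\Z^d\cap[0,1)^d,\qquad \Omega=\Z^d\cap[-N/2,N/2)^d .
\]
Given $g=N^{-d/2}\hat f$, the task is to compute
\begin{equation}\label{eq:K}
(Kg)(x)=\sum_{\xi\in\Omega}K(x,\xi)g(\xi),\quad x\in X,\qquad K(x,\xi)=a(x,\xi)\,\ee(\Phi(x,\xi)).
\end{equation}

Let $U$ be a cube containing $[0,1]^d$ in its interior. We call the operator \emph{smooth} if there are constants $Q_k$ such that
\begin{equation}\label{eq:symbol}
|\partial_\xi^\alpha\partial_x^\beta\Phi|\le Q_{|\alpha|+|\beta|}\,|\xi|^{1-|\alpha|},\qquad
|\partial_\xi^\alpha\partial_x^\beta a|\le Q_{|\alpha|+|\beta|}\,|\xi|^{-|\alpha|}
\end{equation}
for all $\alpha,\beta$, all $x\in U$ and all $|\xi|\ge1/2$. We call it \emph{Gevrey} if one can take $Q_k=Q\,(k!)^\sigma R^{-k}$ for some $Q,R>0$ and $\sigma\ge1$. The analytic case is $\sigma=1$. The algorithm uses homogeneity only through \eqref{eq:symbol}, and it needs no nondegeneracy condition.

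An \emph{operation} is an exact complex arithmetic operation, a comparison or rounding of real numbers, or one evaluation at a real point of $\ee$, of $a$, or of a derivative of $\Phi$ of order at most two.

Fix an algorithm for the one-dimensional discrete Fourier transform (DFT). Suppose that, given the roots of unity, it uses at most $n\tau(n)$ operations when the length $n$ is a power of two, where $\tau$ is nondecreasing on $[1,\infty)$ and $\tau(n)=O(\log 2n)$. Set
\[
\cF(N)=2d\,N^d\,\tau(\sqrt N).
\]
For a classical FFT, $\tau(n)=c_1\log_2n$. Then $\cF(N)=c_1N^d\log_2(N^d)$, which is the count for one FFT on the whole grid.

\subsection{From separation ranks to operation counts}

The method of \cite{CDY07} cuts the frequency plane into $\sqrt N$ wedges and linearizes the phase in each. Its main theorem bounds the $\eps$-separation rank of the residual kernel by $\log_2(C/\eps)$ once $N\ge C\eps^{-2}$, and this leads to $O(N^{2.5}\log N)$ operations at fixed accuracy. In that method and in its butterfly successors, the cost of an FFT is multiplied by a factor at least as large as a separation rank. Our main result removes this factor.

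\begin{theorem}\label{thm:main}
There is a deterministic algorithm which computes $\tilde Kg$ for any input $g$, where $\tilde K$ is a matrix obeying
\[
|K(x,\xi)-\tilde K(x,\xi)|\le\eps,\qquad x\in X,\ \xi\in\Omega .
\]
Its cost, including all preprocessing, is as follows.
\begin{enumerate}
\item[(i)] If the operator is smooth, $p>0$ and $\eps=N^{-p}$, the number of operations is at most
\[
\cF(N)+C\,N^d\log\log N .
\]
\item[(ii)] If the operator is Gevrey and $\delta>0$, there is $c>0$ such that for $\exp(-N^c)\le\eps\le1$ the number of operations is at most
\[
\cF(N)+C\,N^d\log^\delta(N/\eps).
\]
\end{enumerate}
The constants depend only on $d$, $U$, $(Q_k)$, $\tau$, and on $p$ or $\delta$.
\end{theorem}

An entrywise error $\eps$ in $K$ gives an error of at most $N^{d/2}\eps$ in the $\ell^2$ operator norm of the discrete operator $L$. The same counts therefore hold when accuracy is measured in that norm.

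We also sharpen the rank estimate itself. For phases analytic in $\xi$, Theorem~\ref{thm:rank} shows that the worst-case rank in a wedge has the exact order
\begin{equation}\label{eq:order}
\frac{\log(1/\eps)}{\log\log(1/\eps)}\left(1+\frac{\log(1/\eps)}{\log N}\right),
\end{equation}
with no condition linking $N$ to $\eps$. For the same class of phases, the bound in \cite[Theorem~2]{CDY07} is a power of $1/\eps$. The lower bound shows that better wedge expansions alone cannot give the dependence on $\eps$ in Theorem~\ref{thm:main}.

\subsection{Outline of the algorithm}

Let $\ell$ be of order $\log(N/\eps)$. We cut $X$ into boxes with about $\ell\sqrt N$ points per side, and the frequencies of size $M$ into boxes with about $\ell\sqrt M$ points per side. The computation has three stages.
\begin{enumerate}
\item Take a DFT of the input on each frequency box.
\item For each pair of a spatial box and a frequency box, select $m\approx\ell^{2d}$ of these coefficients and multiply them by an $m\times m$ \emph{local matrix}.
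\item Accumulate the results and take a DFT on each spatial box.
\end{enumerate}
The boxes are padded by a factor of only $1+O(1/\ell)$. Hence the first and third stages each cost half an FFT, to leading order.

There are $O(N^d/m)$ pairs, so each local product must cost little more than $m$ operations. We achieve this in two ways. At accuracy $N^{-p}$, a local matrix is a sum of boundedly many chirp transforms. At higher accuracy, we use the slow variation of the local matrix from one pair to the next. This allows many local products to be merged into a few very rectangular matrix products.

\subsection{Significance}

With a classical FFT, Theorem~\ref{thm:main} gives $(1+o(1))\cF(N)$ operations at every polynomial accuracy. For analytic operators the same holds at $\eps=\exp(-\log^sN)$ for every fixed $s\ge1$, by taking $\delta<1/s$.

The theorem also transfers improvements of the DFT. The recent preprint \cite{OpenAI} obtains $\tau(n)=O(\log^{1-\delta_0}n)$ with $\delta_0=10^{-13}$ in exact complex arithmetic; see \cite{YL} for a larger $\delta_0$. With any such routine, FIOs can be applied at the accuracies just mentioned in
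\[
O\big(N^d\log^{1-\delta_0}N\big)
\]
operations. This is below the butterfly count even for fixed $\eps$. None of our proofs depends on these preprints.

\subsection{Related work}

The best general bounds we know come from the butterfly algorithm of Cand\`es, Demanet and Ying \cite{CDY09} and its multiscale version by Li, Yang and Ying \cite{LYY}. For analytic phases in two dimensions they use $O(k^3N^2\log N)$ operations, where $k$ is the number of Chebyshev points per axis. Those papers take $k=O(\log^2(1/\eps))$. The error analysis was refined by Demanet et al.\ \cite{DFMPY}, who state the bound $O(n\log n\log(1/\eps))$ for radar imaging from $n$ samples, and by B\"orm, B\"orst and Melenk \cite{BBM}. With $k$ of order $\log(1/\eps)$ and $\eps=N^{-p}$, the general count is $O(N^2\log^4N)$. An additive dependence on accuracy is familiar from the nonuniform FFT \cite{DR}, whose phase is linear in $\xi$.

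Our first and third stages build on the known sparsity of oscillatory operators in phase space. This has been studied with local cosines \cite{BCG}, curvelets \cite{CD} and Gabor frames \cite{CNR}. In particular, Cordero, Nicola and Rodino \cite{CNR} derive exponential decay from the same Taylor remainder that appears in Lemma~\ref{lem:residual}. Our boxes have the scaling of wave atoms \cite{DY}, and the dyadic coronas are those of \cite{LYY}. Both \cite{CDY07} and \cite{CDY09} raise the problem of turning such sparsity into an accurate fast algorithm. Andersson, de Hoop and Wendt \cite{AHW} give a wave packet algorithm with error of order $M^{-1/2}$ at frequency $M$.

Several standard tools are borrowed: cutoffs built by repeated convolution \cite[Section~1.3]{Hor}, Bluestein's chirp identity \cite{Blu}, the factorization of a linear map into shears, and overlap-add convolution \cite{Sto}. Merging many small products into one matrix product follows an idea of Brent and Kung \cite{BK}. The first factor in \eqref{eq:order} is known for the kernel $e^{ixy}$; see \cite{RT}.

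\subsection{Contents}

Section~\ref{sec:est} contains the approximation lemmas and the sharp rank bound. Section~\ref{sec:algo} gives the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:disc} comments on the limits of the result.

\section{Analytical Estimates}\label{sec:est}

\subsection{Background}\label{sec:back}

Cases (i) and (ii) always refer to Theorem~\ref{thm:main}, and $C$ denotes constants with the dependence stated there. Direct summation handles bounded $N$, so we assume that $N$ is large. Put
\[
\ell=\lceil2\log(N/\eps)\rceil,\qquad \rho=N^{-1/10},\qquad I=[-\tfrac12,\tfrac12].
\]
In both cases $\log N\le\ell\le N^{2c}$, where $c>0$ may be taken as small as we wish. We shall need finitely many inequalities of the form $C\ell^{k}\le N^{t}$ with fixed $k,t>0$, and we choose $c$ so that all of them hold for large $N$.

Call a function $F$ on $I^D$ \emph{tame}, with constant $C_0$, if there is an entire function $F^*$ on $\C^D$ such that
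\[
|F-F^*|\le C_0e^{-\ell}\ \text{ on }I^D,\qquad
|F^*(w)|\le C_0\,e^{C_0\ell^2|\im w|}\ \text{ for }|w|\le1 .
\]
Freezing some variables at points of $I$ preserves tameness. So does multiplication by $\ee(t+\omega\cdot w)$ with $t,\omega$ real and $|\omega|\le1$, if $C_0$ is increased by $2\pi D$.

Every function that we interpolate with the operator $\cI$ below will be tame with a constant bounded in terms of $d$, $(Q_k)$ and, in case (i), $p$. Let $C_0$ be a common bound. Let $q$ be the least power of two with $q\ge3e^{C_0+1}\ell^2$, and put
\[
\Lambda_D=\Z^D\cap[-q/2,q/2)^D,\qquad \Gamma_D=q^{-1}\Lambda_D .
\]

To define a cutoff, convolve the indicator of $[-\frac12+\frac1{4\ell},\frac12-\frac1{4\ell}]$ with $\ell+1$ copies of the uniform probability density on a centered interval of length $1/(2\ell(\ell+1))$. The result $\chi_1$ is of class $C^\ell$, takes values in $[0,1]$, is supported in $I$, and equals $1$ for $|t|\le\frac12(1-1/\ell)$. Placing each derivative on a different density gives
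\[
|\chi_1^{(k)}|\le(4\ell(\ell+1))^k\le(8\ell^2)^k,\qquad k\le\ell .
\]
Let $\chi(w)=\prod_j\chi_1(w_j)$, and let $\cI F$ be the trigonometric interpolant of $\chi F$ on $\Gamma_D$:
\begin{equation}\label{eq:I}
(\cI F)(w)=q^{-D}\sum_{\nu\in\Lambda_D}\ \sum_{u\in\Gamma_D}\ee(\nu\cdot(w-u))\,\chi(u)F(u).
\end{equation}
Its coefficients are obtained from the samples of $F$ by one FFT. For every $F$,
\begin{equation}\label{eq:stab}
\sup_{w\in\R^D}|(\cI F)(w)|\le q^D\max_{\Gamma_D}|F| .
\end{equation}

\begin{lemma}\label{lem:interp}
Let $D\le2d$ and let $F$ be tame on $I^D$ with constant $C_0$. Then
\[
|(\cI F)(w)-F(w)|\le Cq^De^{-\ell}\qquad\text{for real $w$ with }|w|\le\tfrac12(1-1/\ell).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stab} we may assume $F=F^*$. Cauchy's estimate on circles of radius $1/\ell$ gives, on $I^D$ and for $k\le\ell$,
\[
|\partial_j^kF|\le k!\,\ell^k\,C_0e^{C_0\ell}\le C_0e^{C_0\ell}\ell^{2k}.
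\]
Leibniz's rule then yields $|\partial_j^\ell(\chi F)|\le C_0(9e^{C_0}\ell^2)^\ell$. Let $c_\nu$ be the Fourier coefficients of $\chi F$ on $I^D$. Integrate by parts $\ell$ times in the direction of the largest component of $\nu$. For $|\nu|\ge q/2$, since $\ell\ge D+1$, this gives
\[
|c_\nu|\le C_0\Big(\frac{9e^{C_0}\ell^2}{2\pi|\nu|}\Big)^{\ell}
\le C_0e^{-\ell}\Big(\frac q{2|\nu|}\Big)^{D+1}.
\]
Hence $\sum_{\nu\notin\Lambda_D}|c_\nu|\le Cq^De^{-\ell}$. Interpolation reproduces each mode in $\Lambda_D$ and replaces every other mode by its alias in $\Lambda_D$. So $|\cI F-\chi F|$ is at most twice this sum. Finally, $\chi=1$ on the stated region.
\end{proof}

\subsection{The residual kernel in boxes}

For $1\le M\le N$, rescale the frequency variable by setting
\[
\Phi_M(z)=M^{-1}\Phi(x,My),\qquad a_M(z)=a(x,My),\qquad z=(x,y)\in\R^{2d}.
\]
By \eqref{eq:symbol}, their derivatives of order $k$ are bounded by $Q_k'=2^{k+2}Q_k$ on the set $Z=U\times\{\frac12\le|y|\le4\}$. For a real diagonal $2d\times2d$ matrix $H$, define the \emph{residual kernel}
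\begin{equation}\label{eq:G}
G(z,w)=a_M(z+Hw)\;\ee\Big(M\big[\Phi_M(z+Hw)-\Phi_M(z)-\nabla\Phi_M(z)\cdot Hw\big]\Big).
\end{equation}
The phase has been linearized in both $x$ and $\xi$. The next lemma controls $G$ jointly in the local variable $w$ and the base point $z$.

\begin{lemma}\label{lem:residual}
Suppose that the cube $|z-z_0|\le\rho$ lies in $Z$. Let $H,H'$ be real diagonal matrices with $\|H\|,\|H'\|\le\rho/4$ and $M\|H\|^2\le4\ell^2$. Then
\[
(v,w)\mapsto G(z_0+H'v,w)
\]
is tame on $I^{4d}$, with a constant depending only on $d$, $(Q_k)$ and, in case (i), $p$.
\end{lemma}

\begin{proof}
Let $r=\lceil20p+30\rceil$ in case (i) and $r=\ell$ in case (ii). We first check that
\begin{equation}\label{eq:taylor}
\sum_{k=0}^r(Q_k'+Q_{k+2}')\frac{(2d\rho)^k}{k!}\le C,\qquad
N\,Q_{r+1}'\frac{(2d\rho)^{r+1}}{r!}\le Ce^{-\ell}.
\end{equation}
In case (i), $r$ is fixed and $N\rho^{r+1}\le N^{-2p-2}\le e^{1-\ell}$, so both bounds hold. In case (ii), use $(k+2)!\le2\cdot3^kk!$. For $k\le\ell+1$ this gives
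\[
(Q_k'+Q_{k+2}')\frac{(2d\rho)^k}{k!}\le C\big(C(\ell+1)^{\sigma-1}\rho\big)^k\le CN^{-k/20}.
\]
The first bound follows by summation. The second follows from $N(\ell+1)N^{-(\ell+1)/20}\le e^{-\ell}$, which holds for large $N$.

Let $\Phi^*$ and $a^*$ be the Taylor polynomials of degree $r$ of $\Phi_M$ and $a_M$ at $z_0$. With $z=z_0+H'v$, put
\[
\psi(v,w)=M\big[\Phi^*(z+Hw)-\Phi^*(z)-\nabla\Phi^*(z)\cdot Hw\big],\qquad
F^*=a^*(z+Hw)\,\ee(\psi).
\]
On $I^{4d}$, Taylor's theorem and the second bound in \eqref{eq:taylor} show that the amplitude and the phase of $F^*$ differ from those in \eqref{eq:G} by at most $Ce^{-\ell}$. Both phases are real there, so $|G-F^*|\le Ce^{-\ell}$.

For complex $(v,w)$ with $|(v,w)|\le2$, the segment from $z$ to $z+Hw$ stays in the polydisc of radius $\rho$ about $z_0$. On that polydisc, $a^*$ and the second derivatives of $\Phi^*$ are bounded, by the first bound in \eqref{eq:taylor}. Hence $|\psi|\le CM\|H\|^2\le C\ell^2$. Cauchy's estimate gives $|\nabla\psi|\le C\ell^2$ for $|(v,w)|\le1$. Since $\psi$ is real at real points, we get $|\im\psi|\le C\ell^2|\im(v,w)|$ there. This is the required bound on $F^*$.
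\end{proof}

\subsection{The sharp rank in wedges}

This subsection is independent of the algorithm. Let $d=2$ and write $\Phi(x,\xi)=r\varphi(x,\theta)$ in polar coordinates, with $\theta$ measured from the axis of the wedge
\[
W=\{0\le r\le N/\sqrt2,\ |\theta|\le\pi/\sqrt N\}.
\]
As in \cite{CDY07}, the phase is \emph{$(Q,R)$-analytic} if it is measurable in $x$ and $2\pi|\partial_\theta^k\varphi|\le Q\,k!\,R^{-k}$ for all $k$. Subtracting its linearization along the axis leaves
\[
\Phi_W=r\big(\varphi(x,\theta)-\varphi(x,0)\cos\theta-\partial_\theta\varphi(x,0)\sin\theta\big).
\]
The rank $r_\eps$ is the least number of products $c_j(x)d_j(\xi)$ whose sum is within $\eps$ of $\ee(\Phi_W)$ everywhere on $[0,1]^2\times W$.

\begin{theorem}\label{thm:rank}
For all $Q,R>0$ there are $N_0,\eps_0,C>0$ with the following property. Put $\lambda=\log(1/\eps)$. For $N\ge N_0$ and $\eps\le\eps_0$, every $(Q,R)$-analytic phase obeys
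\[
r_\eps\le C\,\frac{\lambda}{\log\lambda}\Big(1+\frac{\lambda}{\log N}\Big).
\]
There is one $(Q,R)$-analytic phase which obeys the reverse inequality, with $1/C$ in place of $C$, for all such $N$ and $\eps$.
\end{theorem}

\begin{proof}
Let $D=\lceil2\lambda/\log\lambda\rceil$. For any fixed $C'>0$, Stirling's formula gives
\begin{equation}\label{eq:tail}
\sum_{n>D}\frac{C'^{\,n}}{n!}=e^{-(2-o(1))\lambda},\qquad\lambda\to\infty .
\end{equation}

\emph{Upper bound.} We have $2\pi\Phi_W=r\theta^2h(x,\theta)$, where $h(x,\cdot)$ is holomorphic and uniformly bounded on $|\theta|\le R/2$. Expanding the powers of $h$ in $\theta$ gives
\[
\ee(\Phi_W)=\sum_{n,k\ge0}\frac{i^n}{n!}\,h_{nk}(x)\,(r\theta^2)^n\theta^k,\qquad |h_{nk}|\le C^n(2/R)^k .
\]
On $W$ we have $r\theta^2\le\pi^2$. If $N^{1/4}\ge\max(2,2\pi/R)$, the term $(n,k)$ is therefore at most $C'^{\,n}N^{-k/4}/n!$ in modulus. Keep the terms with $n\le D$ and $k\le8\lambda/\log N$. The others contribute at most
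\[
2\sum_{n>D}\frac{C'^{\,n}}{n!}+2e^{C'}e^{-2\lambda},
\]
which is below $\eps$ for large $\lambda$. Each retained term is separated, and counting them proves the bound.

\emph{Lower bound.} We use an elementary fact. If a polynomial $\Pi$ in two variables has degree at most $j\ge1$ in each, and coefficients $\Pi_\alpha$ in a seminormed space, then
\begin{equation}\label{eq:coef}
\sum_\alpha\|\Pi_\alpha\|\le(4e)^{2j}\sup_{[0,1]^2}\|\Pi\| .
\end{equation}
Indeed, the $k$th Lagrange polynomial for the nodes $0,1/j,\dots,1$ has coefficients of total modulus at most $(2j)^j/(k!(j-k)!)$. These numbers add up to $(4j)^j/j!\le(4e)^j$. Interpolating in both variables gives \eqref{eq:coef}.

Fix a measurable map $x\mapsto(k,y)$ of $[0,1]^2$ onto $\{0,1,2,\dots\}\times[0,1]^2$, for instance one that is affine on each of countably many disjoint strips. With $\eta=1/\cosh R$, define
\[
2\pi\varphi(x,\theta)=\tfrac Q2(\eta\sin\theta)^2\big(y_1+y_2(\eta\sin\theta)^k\big).
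\]
The right side is bounded by $Q$ on the strip $|\im\theta|\le R$, so the phase is $(Q,R)$-analytic. It vanishes to second order at $\theta=0$, so $\Phi_W=\Phi$.

Parametrize part of $W$ by $r=Nt/2$ and $\sin\theta=s/\sqrt N$, with $(t,s)\in[0,1]^2$. The kernel becomes
\[
\exp\Big(ic_0\,ts^2\big(y_1+y_2(\eta s/\sqrt N)^k\big)\Big),\qquad c_0=Q\eta^2/4 .
\]
There is a space $\mathcal V$ of functions of $(t,s)$, of dimension at most $r_\eps$, which is within $\eps$ of each of these functions in the supremum norm. By \eqref{eq:tail}, their Taylor polynomials of degree $D$ in $y$ are within $2\eps$ of $\mathcal V$.

Apply \eqref{eq:coef} in the variable $y$, with the seminorm $\dist(\cdot,\mathcal V)$. The coefficient of $y_1^{n-1}y_2$ gives
\[
\dist(t^ns^{2n+k},\mathcal V)\le2\eps\,(4e)^{2D}\,n!\,c_0^{-n}\,(\sqrt N/\eta)^k,\qquad1\le n\le D .
\]
Assume $N\ge\max(16,\eta^{-2})$ and restrict to
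\begin{equation}\label{eq:range}
1\le n\le\frac{\lambda}{8\log\lambda},\qquad 0\le k\le\frac{\lambda}{8\log N}.
\end{equation}
Then $n!\le e^{\lambda/8}$, $(\sqrt N/\eta)^k\le e^{\lambda/8}$ and $(4e)^{2D}c_0^{-n}=e^{o(\lambda)}$. For large $\lambda$, each of these monomials is thus at distance less than $e^{-\lambda/2}$ from some element of $\mathcal V$. The monomials are distinct, and they have degree at most $\lambda/10$ in each variable.

Suppose that these elements of $\mathcal V$ were linearly dependent. Then some combination of the monomials, with coefficients of total modulus one, would be bounded by $e^{-\lambda/2}$. By \eqref{eq:coef} we would get $1\le(4e)^{\lambda/5}e^{-\lambda/2}$, which is false because $\log(4e)<5/2$. So $r_\eps$ is at least the number of pairs in \eqref{eq:range}, and this number has the required order.
\end{proof}

\section{Algorithm}\label{sec:algo}

We return to the conventions of Section~\ref{sec:back}. Write $\Lambda=\Lambda_d$, $\Gamma=\Gamma_d$ and $m=q^d$, so that $m$ is of order $\ell^{2d}$. Distances between matrices are always entrywise.

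\subsection{Boxes and local matrices}

Let $M_0$ be the least power of two with $M_0\ge N^{1/4}$. The frequencies with $|\xi|\ge M_0$ are divided into the coronas
\[
\Omega_M=\{\xi\in\Omega:M\le|\xi|<2M\},
\]
where $M$ runs over the powers of two in $[M_0,N/2]$. For these $M$, and also for $M=N$, let $n_M$ be the power of two in $[\ell\sqrt M,2\ell\sqrt M)$, and let $b_M=\lfloor(1-1/\ell)n_M\rfloor$. Note that $n_M/b_M\le1+C/\ell$.

The \emph{spatial boxes} and \emph{frequency boxes} are the nonempty sets of the form
\begin{align*}
A&=X\cap\{x_A+s/N:\ s\in\Z^d\cap[-b_N/2,b_N/2)^d\},& x_A&\in(b_N/N)\Z^d,\\
B&=\Omega_M\cap\{\xi_B+t:\ t\in\Z^d\cap[-b_M/2,b_M/2)^d\},& \xi_B&\in b_M\Z^d .
\end{align*}
They partition $X$ and $\Omega_M$, respectively. There are at most $(N/b_N+2)^d$ spatial boxes. Since $\Omega_M$ is a difference of two lattice cubes of side at most $4M$, it contains at most $b_M^{-d}(\#\Omega_M+CM^{d-1}b_M)$ boxes. Using $\ell/\sqrt N\le1/\ell$, we obtain
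\begin{equation}\label{eq:volume}
\sum_An_N^d\le(1+C/\ell)N^d,\qquad \sum_M\sum_{B\subset\Omega_M}n_M^d\le(1+C/\ell)N^d .
\end{equation}
There are $O((NM)^{d/2}/m)$ pairs $(A,B)$ with $B\subset\Omega_M$. Summing over $M$ gives $O(N^d/m)$ pairs in all.

For such a pair, set
\[
z_{AB}=(x_A,\xi_B/M),\qquad H=\diag\Big(\frac{n_N}N\Id,\frac{n_M}M\Id\Big).
\]
Then $\|H\|\le2\ell/\sqrt M\le\rho/4$. For $x\in A$ and $\xi\in B$ we have
\[
(x,\xi/M)=z_{AB}+Hw,\qquad w=(w',w'')=(s/n_N,\,t/n_M),\qquad|w|\le\tfrac12(1-1/\ell).
\]
Split $MH\nabla\Phi_M(z_{AB})=\mu+\omega$, with $\mu=(\mu',\mu'')\in\Z^{2d}$ and $\omega=(\omega',\omega'')\in[0,1)^{2d}$. By \eqref{eq:G},
\begin{equation}\label{eq:factor}
K(x,\xi)=\ee(\mu\cdot w)\,J(w),\qquad
J(w)=\ee\big(\Phi(x_A,\xi_B)+\omega\cdot w\big)\,G(z_{AB},w).
\end{equation}
Lemma~\ref{lem:residual} with $H'=0$ shows that $J$ is tame. The \emph{local matrix} of the pair is the $m\times m$ matrix of samples
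\[
\sG_{AB}=\big(G(z_{AB},(u',u''))\big)_{u',u''\in\Gamma}.
\]

\subsection{Evaluation step}

\begin{proposition}\label{prop:reduce}
Suppose that for each pair we have a matrix $\tilde\sG_{AB}$ within $\eps_1$ of $\sG_{AB}$. Then a matrix $\tilde K$ within $Cm^2(e^{-\ell}+\eps_1)$ of $K$ can be applied using one product with each $\tilde\sG_{AB}$ and at most $\cF(N)+CN^d\log\ell$ further operations. The inputs of all these products can be formed before any product is taken.
\end{proposition}

\begin{proof}
Define $\tilde J$ on $\Gamma\times\Gamma$ by \eqref{eq:factor}, with $\tilde\sG_{AB}$ in place of the samples of $G$. On $A\times B$ let
\[
\tilde K(x,\xi)=\ee(\mu\cdot w)\,(\cI\tilde J)(w).
\]
Lemma~\ref{lem:interp} and \eqref{eq:stab}, with $D=2d$, give the stated error.

Frequencies with $1\le|\xi|<M_0$ are treated one at a time. For each of them and each $A$, take $M=|\xi|$, the base point $(x_A,\xi/M)$, and $H=\diag((n_N/N)\Id,0)$. Lemma~\ref{lem:residual} applies again. As in \eqref{eq:factor}, it gives $K(x,\xi)=\ee(\mu'\cdot w')J(w')$ on $A$, with $J$ tame on $I^d$. We put $\tilde K=\ee(\mu'\cdot w')(\cI J)(w')$, which has error at most $Cme^{-\ell}$. The column $\xi=0$ is kept exactly.

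The following steps compute $\tilde Kg$, as one sees by inserting \eqref{eq:I}. For each $A$, let $h_A$ be an array indexed by $(\Z/n_N\Z)^d$ and initialized to zero.
\begin{enumerate}
\item For each $B$, compute the DFT
\[
h_B(\nu)=\sum_{t:\ \xi_B+t\in B}g(\xi_B+t)\,\ee(\nu\cdot t/n_M),\qquad\nu\in(\Z/n_M\Z)^d .
\]
\item For each pair, compute
\[
V_{AB}(u)=\frac1m\,\chi(u)\,\ee(\omega''\cdot u)\sum_{\nu\in\Lambda}\ee(-\nu\cdot u)\,h_B(\mu''+\nu),\qquad u\in\Gamma .
\]
\item For each pair, compute $Y_{AB}=\tilde\sG_{AB}V_{AB}$.
\item For each pair and each $\nu\in\Lambda$, add to $h_A(\mu'+\nu)$ the number
\[
\frac1m\,\ee(\Phi(x_A,\xi_B))\sum_{u\in\Gamma}\ee((\omega'-\nu)\cdot u)\,\chi(u)\,Y_{AB}(u).
\]
\item For each $A$, each $\xi$ with $1\le|\xi|<M_0$, and each $\nu\in\Lambda$, add $g(\xi)$ times the $\nu$th coefficient of the corresponding $\cI J$ to $h_A(\mu'+\nu)$.
\item For each $A$, compute by a DFT the values
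\[
(\tilde Kg)(x)=K(x,0)g(0)+\sum_\nu h_A(\nu)\,\ee(\nu\cdot s/n_N),\qquad x=x_A+s/N\in A .
\]
\end{enumerate}

Steps 2 and 4 use one small FFT per pair, so they cost $O(N^d\log m)=O(N^d\log\ell)$. Step 5 costs $O(M_0^dN^{d/2}m\log m)=O(N^d)$. The $q$ samples of the spline $\chi_1$ cost $O(q\ell^2)=O(N)$ by the truncated power formula. The tables of roots of unity also cost $O(N)$.

It remains to count the transforms in Steps 1 and 6. Each length $n_M$ is less than $2\ell\sqrt N$. It is therefore a product of two powers of two, one at most $\sqrt N$ and the other at most $4\ell$. After one Cooley--Tukey splitting, a one-dimensional transform costs at most $\tau(\sqrt N)+C\log\ell$ operations per point. By \eqref{eq:volume}, the two steps together cost at most
\[
2(1+C/\ell)N^d\cdot d\,\big(\tau(\sqrt N)+C\log\ell\big)\le\cF(N)+CN^d\log\ell ,
\]
because $\tau(\sqrt N)\le C\log N\le C\ell$.
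\end{proof}

\subsection{Local products: chirp approach}

For a real $d\times d$ matrix $T$, let $\sE(T)=(\ee(u'\cdot Tu''))_{u',u''\in\Gamma}$.

\begin{lemma}\label{lem:chirp}
If the entries of $T$ are bounded by $4Q_2'\ell^2$, then a matrix within $Cm^Ce^{-\ell}$ of $\sE(T)$ can be applied in $O(m\log m)$ operations.
\end{lemma}

\begin{proof}
For a symmetric matrix $S$ of any size of entries, Bluestein's identity reads
\[
u'\cdot Su''=\tfrac12u'\cdot Su'+\tfrac12u''\cdot Su''-\tfrac12(u'-u'')\cdot S(u'-u'').
\]
It writes $\sE(S)$ as a convolution between two diagonal matrices. So $\sE(S)$ can be applied exactly in $O(m\log m)$ operations.

Gaussian elimination with complete pivoting writes $\ell^{-2}T$ as a product of boundedly many transpositions, elementary shears with parameter in $[-1,1]$, and one bounded diagonal matrix. This includes singular $T$. An elementary shear is a product of two bounded symmetric matrices, since
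\[
\begin{pmatrix}1&t\\0&1\end{pmatrix}=\begin{pmatrix}0&1\\1&0\end{pmatrix}\begin{pmatrix}0&1\\1&t\end{pmatrix}.
\]
After rescaling the factors, $T=S_k\cdots S_1T_0$. Here $k$ is bounded in terms of $d$, each $S_j$ is symmetric with $|S_ju|\le|u|/2$, and $T_0$ is a multiple of the identity of size $O(\ell^2)$. Put $T_j=S_jT_{j-1}$.

Let $\mathsf L_j$ map the samples of a function $F$ on $\Gamma$ to the values $(\cI F)(S_ju')$, $u'\in\Gamma$. It consists of a diagonal matrix, a DFT and $\sE(qS_j)$, so it costs $O(m\log m)$. By \eqref{eq:stab}, it increases maximum norms by a factor of at most $m$.

For $u''\in\Gamma$, the function $F(y)=\ee(y\cdot T_{j-1}u'')$ is tame, with a constant depending only on $d$ and $Q_2$. Its samples on $\Gamma$ form column $u''$ of $\sE(T_{j-1})$. Its values at the points $S_ju'$ form column $u''$ of $\sE(T_j)$. Since $|S_ju'|\le1/4$, Lemma~\ref{lem:interp} shows that $\mathsf L_j\sE(T_{j-1})$ is within $Cme^{-\ell}$ of $\sE(T_j)$. By induction, $\mathsf L_k\cdots\mathsf L_1\sE(T_0)$ is within $Cm^ke^{-\ell}$ of $\sE(T)$.
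\end{proof}

\begin{proposition}\label{prop:smooth}
In case (i), matrices $\tilde\sG_{AB}$ within $Cm^Ce^{-\ell}$ of $\sG_{AB}$ can be set up and applied, for all pairs, in $O(N^d\log\ell)$ operations.
\end{proposition}

\begin{proof}
Fix a pair and let $\Theta=MH\nabla^2\Phi_M(z_{AB})H$. Its entries are bounded by $4Q_2'\ell^2$. Write
\[
G(z_{AB},w)=\ee(\tfrac12w\cdot\Theta w)\,F(w),\qquad F(w)=a_M(z_{AB}+Hw)\,\ee(\psi(w)),
\]
where $\psi$ is $M\Phi_M(z_{AB}+Hw)$ minus its quadratic Taylor polynomial at $w=0$.

Here $\ell=O(\log N)$ and $M\ge N^{1/4}$, so $\|H\|\le M^{-2/5}$. For fixed $k\ge1$, the derivatives of $\psi$ of order $k$ on $I^{2d}$ are therefore
\[
O\big(M\|H\|^{\max(k,3)}\big)=O(M^{-k/15}).
\]
Those of $a_M(z_{AB}+Hw)$ obey the same bound. By the product and chain rules, the derivatives of $F$ of order $k$ are $O(M^{-k/15})=O(N^{-k/60})$.

Take $k=\lceil120(p+1)\rceil$ and replace $F$ by its Lagrange interpolant on a fixed tensor grid in $I^{2d}$ with $k$ points per axis. The error is at most $C\sum_j\sup|\partial_j^kF|\le CN^{-2p-2}\le Ce^{-\ell}$. The interpolant is a sum of boundedly many products of a bounded function of $w'$ and a bounded function of $w''$.

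Let $T$ be the upper right $d\times d$ block of $\Theta$. The form $\frac12w\cdot\Theta w$ equals $w'\cdot Tw''$ plus a function of $w'$ and a function of $w''$. Hence $\sG_{AB}$ is within $Ce^{-\ell}$ of a sum of boundedly many matrices $\mathsf D'\sE(T)\mathsf D''$, where $\mathsf D'$ and $\mathsf D''$ are bounded diagonal matrices computable in $O(m)$ operations. Lemma~\ref{lem:chirp} gives the stated error at a cost of $O(m\log m)$ per pair. There are $O(N^d/m)$ pairs.
\end{proof}

\subsection{Local products: batched approach}

The number of terms in the last proof grows with $p$. To reach much smaller errors, we use the following theorem of Lotti and Romani \cite{LR}; see also \cite{HP}. It is usually stated as $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$, where $\omega(1,1,\kappa)$ is the exponent of rectangular matrix multiplication.

\begin{quote}
\emph{For every $\gamma>0$ there is an integer $\kappa\ge1$ such that a complex $m\times m$ matrix can be multiplied by an $m\times m^\kappa$ matrix in $O(m^{\kappa+1+\gamma})$ arithmetic operations.}
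\end{quote}

Thus one matrix can be applied to many vectors at cost $O(m^{1+\gamma})$ per vector. The next lemma extends this to a slowly varying matrix. Fix $\gamma$ and $\kappa$, and put $D=2d$ and $P=q^{\kappa+1}$.

\begin{lemma}\label{lem:batch}
Let $\sC(v)=\sum_{\nu\in\Lambda_D}\sC_\nu\,\ee(\nu\cdot v)$, with given $m\times m$ matrices $\sC_\nu$. Let a vector $V(v)\in\C^m$ be given at each point $v$ of $P^{-1}\Z^D/\Z^D$. Then all $P^D$ products $\sC(v)V(v)$ can be computed exactly in $O(m^{1+\gamma}P^D)$ operations.
\end{lemma}

\begin{proof}
By $m$ FFTs, extend $V$ to a trigonometric polynomial with frequencies in $\{0,\dots,P-1\}^D$. Group its frequencies into cubes of side $q$:
\[
V(v)=\sum_{j\in\{0,\dots,P/q-1\}^D}\ee(qj\cdot v)\,V_j(v),
\]
where each $V_j$ has frequencies in $\{0,\dots,q-1\}^D$.

The frequencies of $\sC V_j$ lie in a fixed cube with fewer than $2q$ integers per side. So $\sC V_j$ is determined by its values at the nodes $\zeta\in(2q)^{-1}\Z^D/\Z^D$. Evaluate $\sC$ and all the $V_j$ at these nodes by FFTs.

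At a node $\zeta$, the single matrix $\sC(\zeta)$ must be applied to the $(P/q)^D=m^{2\kappa}$ vectors $V_j(\zeta)$. Taking them in groups of $m^\kappa$, this costs $O(m^{1+\gamma}(P/q)^D)$. The total over the $(2q)^D$ nodes is $O(m^{1+\gamma}P^D)$.

Now recover the coefficients of each $\sC V_j$ by FFTs, shift them by $qj$, and add. This gives the coefficients of $\sC V$. Reduce the frequencies modulo $P$ and take $m$ more FFTs to obtain the required values.

All the FFTs together cost $O(mP^D\log P+m^4\log m)$. This is within the bound, because $P^D\ge m^4$ and $\log P=O(\log m)$.
\end{proof}

\begin{proposition}\label{prop:gevrey}
In case (ii), with $c$ small enough in terms of $\gamma$, matrices $\tilde\sG_{AB}$ within $Cm^2e^{-\ell}$ of $\sG_{AB}$ can be set up and applied, for all pairs, in $O(N^dm^\gamma)$ operations.
\end{proposition}

\begin{proof}
Fix a corona $\Omega_M$. The points $z_{AB}$ lie in the lattice $H_0\Z^D$, where
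\[
H_0=\diag\Big(\frac{b_N}N\Id,\frac{b_M}M\Id\Big).
\]
Cut $\Z^D$ into cubes of side $P/2$, which we call patches, and discard the patches that contain no pair. With $H'=PH_0$, the pairs in one patch have the form
\[
z_{AB}=z_0+H'v_{AB},\qquad v_{AB}\in P^{-1}\Z^D\cap[-\tfrac14,\tfrac14)^D .
\]
Since $P=O(\ell^{2\kappa+2})$, a small enough $c$ ensures
\begin{equation}\label{eq:patch}
\|H'\|\le2P\ell/\sqrt M\le2P\ell N^{-1/8}\le\rho/4 .
\end{equation}
The point $z_0$ is within $\rho$ of $[0,1]^d\times\{1\le|y|\le2\}$, so Lemma~\ref{lem:residual} applies. It shows that $v\mapsto G(z_0+H'v,(u',u''))$ is tame for all $u',u''\in\Gamma$.

Apply $\cI$ to each of these $m^2$ functions of $v$. This produces a matrix $\sC(v)$ of the form in Lemma~\ref{lem:batch}, at cost $O(m^4\log m)$. Put $\tilde\sG_{AB}=\sC(v_{AB})$. By Lemma~\ref{lem:interp}, it is within $Cm^2e^{-\ell}$ of $\sG_{AB}$.

The points $v_{AB}$ are distinct modulo $\Z^D$. Set $V(v_{AB})=V_{AB}$, and set $V=0$ at the other grid points. Lemma~\ref{lem:batch} gives all the products of the patch. The cost, including the construction of $\sC$, is $O(m^{1+\gamma}P^D)$.

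The lattice indices of the pairs lie in a box with $d$ sides of length $O(\sqrt N/\ell)$ and $d$ sides of length $O(\sqrt M/\ell)$. By \eqref{eq:patch}, $P\le\sqrt M/\ell$. So there are $O((NM)^{d/2}/(mP^D))$ patches, and the corona costs $O((NM)^{d/2}m^\gamma)$. Summing over the powers of two $M\le N/2$ finishes the proof.
\end{proof}

\subsection{Total cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Proposition~\ref{prop:reduce} with Proposition~\ref{prop:smooth} in case (i). In case (ii), combine it with Proposition~\ref{prop:gevrey} for $\gamma=\delta/(2d)$. In both cases the entrywise error is at most $C\ell^Ce^{-\ell}$. Since $\ell\ge\log N$ is large, this is at most $e^{-\ell/2}\le\eps$.

In case (i) the cost is $\cF(N)+O(N^d\log\ell)$, and $\ell=O(\log N)$. In case (ii) it is
\[
\cF(N)+O\big(N^d(\log\ell+m^\gamma)\big)=\cF(N)+O(N^d\ell^\delta),
\]
and $\ell=O(\log(N/\eps))$.
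\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{About the model and the constants}

Theorem~\ref{thm:main} counts operations in exact arithmetic. We have not analyzed rounding errors, and we report no numerical experiments. Part (i) uses only FFTs, diagonal scalings and fixed-size linear algebra, but its constant grows quickly with $p$ and $d$. Part (ii) relies on fast rectangular matrix multiplication and should be read as an asymptotic statement. We do not claim that either method beats a butterfly code at present problem sizes.

Like the butterfly algorithms, ours requires regularity in $x$. The wedge estimates, both in \cite{CDY07} and in Theorem~\ref{thm:rank}, need only measurability in $x$. The phase used for the lower bound in Theorem~\ref{thm:rank} takes advantage of this freedom.

\subsection{What remains}

The DFT is itself a special case of \eqref{eq:K}, so no general algorithm can be faster than the best one for computing the DFT to accuracy $\eps$. We prove no other lower bound on operation counts. In particular, we do not know whether the factor $\log\log N$ in part (i) is needed, or whether $\log^\delta(N/\eps)$ in part (ii) can be replaced by a power of $\log\log(N/\eps)$.

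\end{document}
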